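# Near-Optimal Regret for Active Peak Detection in Radial Fields, and the Cost of Optimism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source at an unknown location generates an energy field of finite range that is a non-increasing function of distance. The field is sampled sequentially in Gaussian noise, in a fixed dimension $d$. The regret is the total amount by which the sampled energies fall short of the peak. For every known decay profile, an explicit formula gives the optimal regret, up to factors polylogarithmic in the number of samples $m$ and the spatial resolution. If this regret is at most $R\ge1$, an algorithm that is told $R$ but not the profile has regret $\tilde O(R^{3/2})$, and the exponent $3/2$ is optimal. For Lipschitz profiles whose total drop is bounded below, the minimax regret is $\tilde\Theta(m^{(2d+2)/(3d+4)})$, whether or not the profile is known. In the plane this is $m^{3/5}$. In the same class, likelihood-based optimism and Thompson sampling can suffer regret $\tilde\Omega(m^{3/4})$, even when given the profile.

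## 1 Introduction

We study the search for the peak of an energy field whose law of decay is unknown. Narayanamurthy and Mitra [1] approach this as a bandit problem and sample optimistically, adding an uncertainty bonus to a matrix-completion estimate. Their $O(\log^2m/m)$ error bound is derived for a rank-one field on a fixed grid, under a distributional assumption on the completed matrix. Its constant sums inverse squared gaps over the grid. The proof counts samples spent on wrong rows and columns, so it is in essence a regret bound.

Three questions remain. How small can the regret be? What does the lack of a propagation model cost? Is optimism the right principle? We answer them for fields that depend on the distance to the source. This is the model of Chen and Mitra [2], and it covers the Gaussian and Laplacian shapes of [1]. It does not cover every unimodal matrix.

The use of symmetry to localize without a model appears in [2] for passive sampling. An active matrix-completion scheme is given in [3]. Unimodal bandits are understood for finitely many arms [4], and on an interval when the peak behaves like a power [5]. For general continuum-armed bandits, regret bounds are governed by the size of the set of near-optimal points [6, 7, 8]. For Lipschitz fields they give $\tilde O(m^{(d+1)/(d+2)})$. The closest profile-dependent theory that we know of is that of ridge bandits [9], which concerns dimension dependence for a known monotone link on the sphere.

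The idea of pricing information in units of regret comes from [10, 11, 12]. Those works express the difficulty of a structured bandit problem through an optimization over sampling distributions, whereas we obtain an explicit formula by a direct argument. Optimism is known to lose in asymptotic constants [13] and in dimension dependence [9, 11]. Here it loses in the exponent of $m$, already in the plane.

Our contributions, for profiles of finite range in fixed dimension, are as follows.

1. We determine the optimal regret for every known profile, up to logarithmic factors (Theorem 2.3).
2. We give an algorithm that needs only a regret budget in place of the profile. Not knowing the profile raises the regret to at most the power $3/2$, and this is sharp (Theorem 2.4).
3. We find the minimax exponent for profiles lying between two power laws. For Lipschitz profiles with a fixed total drop it is below $2/3$ in every dimension (Corollary 2.5).
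4. We show that two broad classes of optimistic policies are polynomially suboptimal (Theorem 2.7).

### 1.1 Notation

The vectors $e_i$ are the standard basis of $\mathbb R^d$. The norm $\|\cdot\|$ is any norm that is invariant under sign changes of coordinates and has $\|e_i\|=1$, such as an $\ell_p$ norm. Thus $\|x\|_\infty\le\|x\|\le\|x\|_1$. The positive constants $c,C$ may change between uses. They depend only on $d$ (possibly exponentially) and on the exponents $\alpha,\kappa,p,a$ where these occur. Tildes hide powers of the logarithm $\ell$ defined below. A dyadic number is an integer power of two.

## 2 Problem Setting, Algorithm, and Main Results

### 2.1 Problem Setting

Fix the number of samples $m\ge2$.

**Definition 2.1 (Profile).** A profile is a non-increasing function $f:[0,\infty)\to[0,1]$ that is constant on $[1,\infty)$. Its gap function is $g=f(0)-f$. It has resolution $n\ge2$ if $g(1/n)\le1/m$. We put $\ell=\log(mn)$.

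Plateaus and jumps are allowed. Every profile continuous at zero has some resolution $n$, which plays the role of the grid size in [1].

The source $s$ lies in $\mathcal S=[-8,8]^d$ and generates the field $h(x)=f(\|x-s\|)$. At time $t$, a possibly randomized policy chooses $x_t\in\mathbb R^d$ and observes
$$Y_t=h(x_t)+\xi_t,\qquad \xi_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).$$
Locations may be sampled repeatedly. The gap of a sample is $g(\|x_t-s\|)$, and
$$\mathrm{Reg}=\sum_{t=1}^m g(\|x_t-s\|).$$
The *regret* of a policy on a profile is $\sup_{s\in\mathcal S}\mathbb E\,\mathrm{Reg}$. We write $R^*(f)$ for its infimum over policies that know $f$ and the norm.

### 2.2 The CONTOUR Algorithm

Every contour of the field is centered at the source. The algorithm therefore looks for a contour that is cheap to measure, which may lie far from the peak.

**Level test.** $\mathrm{Test}(x,y,\delta)$ samples repeatedly at $x$. After $j$ samples with average $\bar Y$, put $\eta_j=\sqrt{8\ell/j}$. The test returns *high* if $\bar Y-\eta_j>y$ and *low* if $\bar Y+\eta_j<y$. If neither holds and $\eta_j<\delta/2$, it returns *tie*. Otherwise it continues.

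**Contour tracing.** $\mathrm{Trace}(x,y,\delta,\epsilon)$ is a noisy bisection (compare [14]) whose tests all use $y$ and $\delta$. It fails unless $x$ tests high. For each coordinate $i$ and each sign, it then searches the points $x\pm j\epsilon e_i$:

- Start with $j_0=0$ and $j_1=\lceil2/\epsilon\rceil$.
- While $j_1>j_0+1$, test the middle index. Assign it to $j_0$ if the answer is high, and to $j_1$ otherwise.
- Test index $j_0+2$, and fail unless it is low. Record $j_i^\pm=j_0$.

If no step fails, it returns the point with coordinates $x_i+\epsilon(j_i^+-j_i^-)/2$.

**Active sampling.** The algorithm maintains a cube containing the source. It draws levels at random, which favors the places where the profile drops most.

> **Algorithm 1: CONTOUR.** Input: $m$, $n$ and a budget $B\ge1$. Sampling stops at time $m$. The constant $C_1$ is large and depends only on $d$.
>
> 1. Set $\mu\leftarrow0$ and $w\leftarrow8$.
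> 2. (New stage.) If $2dw\le1/n$, go to line 4.
> 3. For each dyadic $\gamma\in[1/m,1]$ in decreasing order, and each dyadic $\delta\in[1/m,\gamma]$, run $\lfloor C_1\ell^2B\delta^2/\gamma\rfloor$ trials:
>    - Draw $x$ uniformly from $\mu+[-w,w]^d$. Let $\hat h$ be the average of $\lceil8\ell/\gamma^2\rceil$ samples at $x$.
>    - Draw $y$ uniformly from $[\hat h-2\gamma,\hat h+2\gamma]$.
>    - If $\mathrm{Trace}(x,y,\delta,w/2)$ returns a point, assign it to $\mu$, halve $w$, and go to line 2.
> 4. Take all remaining samples at $\mu$.

### 2.3 Main Results and Proof Sketch

**Definition 2.2 (Price of a Scale).** For $\rho>0$, let
$$P(\rho)=\inf_{r>0}\Big(1+\frac\rho r\Big)^d\frac{g(r+\rho)}{[g(r+\rho)-g(r)]^2},$$
$$\bar P(\rho)=\inf_{r>0,\ k\ge1}\Big(1+\frac\rho r\Big)^d\frac{g(r+k\rho)^2}{\sum_{j=1}^k[g(r+j\rho)-g(r+(j-1)\rho)]^3},$$
where $k$ is an integer and a ratio with zero denominator is $+\infty$. Put
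$$\Gamma=\sup_{0<\rho\le1}\min\{mg(\rho),P(\rho)\},\qquad \bar\Gamma=\sup_{0<\rho\le1}\min\{mg(\rho),\bar P(\rho)\}.$$

Suppose the source is known to within $\rho$. It takes about $(1+\rho/r)^d$ attempts to land within $r$ of it. Seeing the drop between radii $r$ and $r+\rho$ takes about $[g(r+\rho)-g(r)]^{-2}$ samples, each costing $g(r+\rho)$. The alternative is to stop searching and pay $mg(\rho)$.

**Theorem 2.3 (Known Profile).** *For every profile $f$ of resolution $n$,*
$$\frac{c\,\Gamma}{\log m}\le R^*(f)\le C\ell^3(1+\Gamma).$$

**Theorem 2.4 (Unknown Profile).**

1. *CONTOUR has regret at most $C\ell^7B$ on every profile of resolution $n$ with $\bar\Gamma\le B$. Moreover, $\bar\Gamma\le(1+\Gamma)^{3/2}$. Hence, given $R\ge1$, one policy has regret $\tilde O(R^{3/2})$ on all profiles of resolution $n$ with $R^*(f)\le R$.*
2. *For $1\le R\le m^{2/3}$ there is a finite family of profiles of resolution $m^3$, each with $R^*(f)=\tilde O(R)$, such that every policy has regret at least $cR^{3/2}$ on one of them.*
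3. *If the peak height $f(0)$ is given in place of $B$, one policy has regret at most $C\ell^7(\bar\Gamma+\sqrt m)$ on every profile of resolution $n$.*

The policies in items 1 and 3 do not need to know the norm.

**Proof sketch.** A successful trace halves the uncertainty, whatever the profile. If the profile is known, we trace its most economical contour. If it is not, a random level finds a drop of size $\delta$ with probability proportional to $\delta$, and tracing it takes about $\delta^{-2}$ samples. This produces the cubes in $\bar P$. For the lower bound, we compare all sources in a cube with one reference field. The information available far from the source is bounded by the regret paid there. The information available near it is bounded by a volume argument. Complete proofs are in the Appendix.

For $0<\alpha\le\kappa\le\infty$ with $\alpha$ finite, let $\mathcal G(\alpha,\kappa)$ consist of the profiles with
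$$r^\kappa/4\le g(r)\le r^\alpha\qquad(0\le r\le1).$$
For $\kappa=\infty$, the left inequality means only $g(1)\ge1/4$. Let $\mathcal L\subset\mathcal G(1,\infty)$ consist of the 1-Lipschitz profiles with $g(1)\ge1/4$.

**Corollary 2.5 (Special Cases).** *The minimax regret over $\mathcal G(\alpha,\kappa)$ is $\tilde\Theta(m^\beta)$, whether or not the profile is known. For $\alpha\ge2$, the exponent is $\beta=2/(\alpha+2)$. For $\alpha\le2$, it is*
$$\beta=\frac{1+D}{2+D},\qquad D=\frac{2d}{d+2}\Big(\frac1\alpha-\frac1{\min\{\kappa,2\}}\Big).$$
*Over $\mathcal L$, the minimax regret is $\tilde\Theta(m^{(2d+2)/(3d+4)})$ in both settings.*

We now turn to optimism. Let $\Lambda_t(u)=-\frac12\sum_{j<t}(Y_j-f(\|x_j-u\|))^2$ be the log-likelihood of a source at $u$.

**Definition 2.6 (Optimistic Policies).** Fix a profile. Each property below is required to hold with probability at least $0.9$, for every $s$.

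- A policy is *$(p,b)$-frugal* if, for all $\gamma\in(0,1]$, at most $b\gamma^{-2-p}$ samples have gap at least $\gamma$.
- A policy is *$b$-plausible* if $x_t\in\mathcal S$ and $\Lambda_t(x_t)\ge\Lambda_t(s)-b$ for all $t$.

Frugality is the usual conclusion of an optimistic analysis, as in [7, 8]. It holds with $p=d$ for a policy that maximizes a valid upper confidence bound at least as tight as local averaging. Plausibility holds for greedy maximum likelihood, for optimism over a likelihood confidence set, and for Thompson sampling with a uniform prior. Appendix A.6 makes these examples precise.

**Theorem 2.7 (Cost of Optimism).** *Fix $p,a>0$, put $b=\log^am$, and let $m$ be large. Each statement below holds on some profile in $\mathcal L$, even for policies that know that profile.*

1. *Every $(p,b)$-frugal policy has regret $\tilde\Omega(m^{(d+1)/(d+2+q)})$, where $q=\frac d2\cdot\frac p{p+1}$.*
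2. *Every $b$-plausible policy has regret $\tilde\Omega(m^{(d+1)/(d+2)})$.*

**Discussion.** The optimal exponent corresponds to $q=d/2$, so every finite $p$ is polynomially suboptimal. For $d=p=2$, the two lower bounds are $m^{9/14}$ and $m^{3/4}$, against the optimal $m^{3/5}$. An optimal policy must keep sampling places that it already knows are poor.

The bounds of [6, 7, 8] correspond to $D=d(1/\alpha-1/\kappa)$. For $\alpha\le2$, radial structure thus replaces $d$ by $2d/(d+2)$, and it makes a fixed total drop as useful as quadratic decay. Some condition on the drop is needed, since a small bump on a flat background is the standard hard instance for Lipschitz bandits.

## 3 Worked Examples

These examples are analytical, and no simulations are reported.

**Gaussian and Laplacian fields.** Take $f(r)=e^{-r^2}$ or $f(r)=e^{-r}$ on $[0,1]$. These lie in $\mathcal G(2,2)$ and $\mathcal G(1,1)$, and have $P(\rho)\ge c\rho^{-2}$ and $P(\rho)\ge c\rho^{-1}$ respectively. Both therefore have $R^*=\tilde\Theta(\sqrt m)$. For the Gaussian, the average squared distance of the samples from the source is thus $\tilde\Omega(m^{-1/2})$ in the worst case over $s$. A bound of order $\log^2m/m$ on that quantity needs a constant that grows as the grid is refined.

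**The exponent $3/5$.** In the plane, put a cone of height and radius $\Delta$ on the flattened top of a parabolic hill. Distant slopes locate the center to within $\rho$ at cost $\rho^{-2}$. Searching the remaining disc costs $\rho^2\Delta^{-3}$. The best combination costs $\Delta^{-3/2}$. This equals the cost $m\Delta$ of ignoring the cone when $\Delta=m^{-2/5}$.

| Planar class | Rate from [6, 7, 8] | Optimal rate |
|---|---|---|
| $\mathcal G(4,4)$ | $m^{1/2}$ | $m^{1/3}$ |
| $\mathcal G(1,2)$ | $m^{2/3}$ | $m^{3/5}$ |
| $\mathcal L$ | $m^{3/4}$ | $m^{3/5}$ |

## 4 Conclusions and Future Work

For radial fields of finite range, the optimal regret is set, up to logarithms, by a single bottleneck scale. Given a budget, the lack of a model costs at most the power $3/2$. It does not change the minimax exponent of the power-law classes, whereas optimism can. Open problems include (i) the exact logarithmic factors and the dependence on $d$, (ii) fields that are only approximately symmetric, and (iii) regret with several sources.

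## Appendix A: Proof Details

### A.1 Tracing a contour

Let $\mathcal E$ be the event that $|\sum_{t\in I}\xi_t|\le\sqrt{8\ell|I|}$ for every interval $I$ of times. Its complement has probability at most $2m^2e^{-4\ell}\le1/m$, and so adds at most one to any expected regret. In A.1 and A.2 we condition on a noise sequence in $\mathcal E$. The random draws of the policy are independent of this sequence.

**Lemma A.1.** *Let $\delta\le1$, $y\in[-3,4]$ and $\epsilon\ge1/(4dn)$. On $\mathcal E$, the call $\mathrm{Trace}(x,y,\delta,\epsilon)$ has the following properties.*

1. *It takes at most $C\ell^2/\delta^2$ samples, and over these samples $\sum|h(x_t)-y|\le C\ell^2/\delta$.*
2. *Any returned point is within $\epsilon$ of $s$ in every coordinate.*
3. *It succeeds if some $v>0$ satisfies $\|x-s\|\le v/2$ and*
$$f(v+\epsilon/3)+\delta\le y\le f(v)-\delta.$$

*Proof.* Consider a test at $x'$, and put $z=|h(x')-y|\le4$. On $\mathcal E$, the answers high and low are correct, and a tie implies $z<\delta$. The test stops once $\eta_j<\max\{\delta,z\}/2$, so it takes at most $C\ell/\max\{\delta,z\}^2$ samples. There are at most $C\ell$ tests. This proves item 1.

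The function $u\mapsto\|x+ue_i-s\|$ is convex and symmetric about $s_i-x_i$. Hence $\{u:h(x+ue_i)>y\}$ is an interval with that midpoint. After a success, its right end lies in $[j_i^+\epsilon,(j_i^++2)\epsilon]$ and its left end in $[-(j_i^-+2)\epsilon,-j_i^-\epsilon]$. This proves item 2.

In item 3, necessarily $v<1$. Points within $v$ of $s$ test high, and points at distance at least $v+\epsilon/3$ test low. Fix a direction and put $\psi(u)=\|x\pm ue_i-s\|$. At the end of the bisection, $u=j_1\epsilon$ satisfies $\psi(u)>v$: either this point failed to test high, or $u\ge2$.

Since $\psi(0)\le\psi(u)/2$, we have $u\le\psi(u)+\psi(0)\le3\psi(u)/2$. Therefore $(\psi(u)-\psi(0))/u\ge1/3$. Convexity gives $\psi(u+\epsilon)\ge v+\epsilon/3$, so index $j_0+2$ tests low. ∎

### A.2 Upper bounds

By Lemma A.1(2), the current cube always contains $s$. There are at most $C\ell$ stages. In a given stage put $\rho=2dw\le16d$ and $\epsilon=w/2$. We use four facts.

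- Every point of the cube has gap at most $g(\rho)$.
- A uniform point of the cube is within $r/2$ of $s$ with probability at least $\min\{r/(4dw),1/2\}^d\ge c(1+\rho/r)^{-d}$.
- An interval of length $\rho$ splits into $12d$ *substeps* of length $\epsilon/3$.
- If $mg(\rho)>\Gamma$, then $P(\rho)\le C\Gamma$. The same holds for $\bar P$ and $\bar\Gamma$.

For $\rho\le1$, the last fact is immediate from the definition. For $\rho>1$, use $g(\rho)=g(1)$, $P(\rho)\le\rho^dP(1)$ and $\bar P(\rho)\le\rho^d\bar P(1)$. Both prices are at least one, so finite infima are attained within a factor of two.

**Proof of the upper bound in Theorem 2.3.** Use the stages of Algorithm 1 with the following rule. If $mg(\rho)\le1+\Gamma$, sample at $\mu$ until the end. This happens at the latest when $\rho\le1/n$.

Otherwise choose $r$ attaining $P(\rho)$ within a factor of two. Some substep $[v,v+\epsilon/3]$ of $[r,r+\rho]$ has a drop $2\delta\ge[g(r+\rho)-g(r)]/(12d)$. Put $y=f(v)-\delta$, and call Trace from uniform points of the cube until it succeeds.

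By Lemma A.1(3), the expected number of calls is at most $C(1+\rho/r)^d$. We have $\delta\le f(0)-y\le g(r+\rho)$, so by Lemma A.1(1) each call has regret at most $C\ell^2g(r+\rho)/\delta^2$. The stage therefore costs at most $C\ell^2P(\rho)\le C\ell^2\Gamma$ in expectation. Sum over the stages. ∎

**Proof of Theorem 2.4(1).** We may assume that $m$ exceeds a large constant, since $\mathrm{Reg}\le m$. Charge each sample a base cost $g(\rho)$, plus any excess of its gap over $g(\rho)$.

*Excess cost.* In a trial, $|\hat h-h(x)|\le\gamma$, so $f(0)-y\le g(\rho)+3\gamma$. By Lemma A.1(1), the trial takes at most $C\ell^2/\delta^2$ samples and has excess at most $C\ell^2\gamma/\delta^2$. Each pair $(\gamma,\delta)$ thus takes at most $C\ell^4B/\gamma$ samples and has excess at most $C\ell^4B$. Over all pairs and stages, the excess is at most $C\ell^7B$.

*Base cost.* Once $mg(\rho)\le B$, all remaining base costs total at most $B$. Consider a stage with $mg(\rho)>B$. Choose $r,k$ attaining $\bar P(\rho)\le CB$ within a factor of two. Put $V=g(r+k\rho)$, so that $V\ge g(\rho)>B/m$. Let $z_j$ be the drops over the substeps of $[r,r+k\rho]$. Splitting a drop into $12d$ parts reduces its cube by a factor of at most $(12d)^2$, so
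$$\sum_jz_j^3\ge c(1+\rho/r)^dV^2/B.\tag{1}$$
The right side is at least $cV/m$. Drops below $8/m$ contribute at most $64V/m^2$, which is less than half the sum. Group the others by the dyadic $\delta$ with $4\delta\le z_j<8\delta$. Some dyadic $\delta\in[1/m,V]$ then satisfies
$$\delta^2\sum_{j:\,z_j\ge4\delta}z_j\ge\frac c\ell\sum_jz_j^3.\tag{2}$$

Let $\gamma$ be dyadic with $V\le\gamma<2V$, and consider a trial with this pair. If $\|x-s\|\le r/2$, the interval from which $y$ is drawn contains $[f(0)-V,f(0)]$. Each substep with $z_j\ge4\delta$ supplies an interval of levels, of length at least $z_j/2$, to which Lemma A.1(3) applies. These intervals are disjoint. By (1) and (2), the conditional probability of success is at least
$$c(1+\rho/r)^{-d}\,\frac1\gamma\sum_{j:\,z_j\ge4\delta}z_j\ \ge\ p_0:=\frac{c'\gamma}{\ell B\delta^2},$$
where $c'>0$ depends only on $d$. In particular $p_0\le1$. The number of trials is $\lfloor C_1c'\ell/p_0\rfloor$.

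For large $C_1$, with probability at least $1-1/m$, every such stage therefore ends no later than its pair $(\gamma,\delta)$. Since $\gamma$ is scanned in decreasing order, the stage lasts at most $C\ell^5B/\gamma$ samples. As $g(\rho)\le\gamma$, its base cost is at most $C\ell^5B$.

Thus, given $\mathcal E$, we have $\mathrm{Reg}\le C_2\ell^7B$ with probability at least $1-1/m$, for a constant $C_2$. This proves the regret bound.

Taking $k=1$ and using $g^2\le g^{3/2}$ gives $\bar P\le P^{3/2}$, and hence $\bar\Gamma\le(1+\Gamma)^{3/2}$. By the lower bound in Theorem 2.3, proved in A.4, the budget $B=(1+CR\log m)^{3/2}$ suffices whenever $R^*(f)\le R$. ∎

**Proof of Theorem 2.4(3).** Run CONTOUR afresh with $B=\sqrt m,2\sqrt m,4\sqrt m,\dots$. Abandon a run when the sum of $f(0)-Y_t$ over it exceeds $C_2\ell^7B+\sqrt{8m\ell}$. On $\mathcal E$, this sum is within $\sqrt{8m\ell}$ of the regret of the run. Each run therefore has regret at most $C\ell^7B$. The first run with $B\ge\bar\Gamma$ is abandoned with probability at most $1/m$. Sum the geometric series. ∎

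### A.3 A change of measure

All the lower bounds use the following stopped form of the standard argument.

**Lemma A.2.** *Let $h_\theta$ be a field with a random parameter $\theta$, let $h_0$ be a bounded measurable function, and let $N\le m$. Let $\tau_\theta\in\{0,\dots,N\}$ be a function of $(x_1,\dots,x_N)$ such that $\{t\le\tau_\theta\}$ depends only on $x_1,\dots,x_t$. Let $E_\theta\subseteq\{\tau_\theta=N\}$ be a set of such sequences. Suppose that every fixed sequence satisfies*
$$\Pr_\theta\big((x_t)\in E_\theta\big)\le\tfrac14,\qquad \mathbb E_\theta\sum_{t\le\tau_\theta}(h_\theta(x_t)-h_0(x_t))^2\le\tfrac14.$$
*Then, for every policy, there is a $\theta$ such that $E_\theta$ has probability at most $1/2$ under $h_\theta$.*

*Proof.* Let $Q_0$ be the law of the experiment under $h_0$. Let $Q_\theta$ be its law when the responses come from $h_\theta$ for $t\le\tau_\theta$ and from $h_0$ afterwards. The event $E_\theta$ has the same probability under $Q_\theta$ as under $h_\theta$. The chain rule for relative entropy and Pinsker's inequality give
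$$Q_\theta(E_\theta)\le Q_0(E_\theta)+\tfrac12\Big(\mathbb E_{Q_0}\sum_{t\le\tau_\theta}(h_\theta(x_t)-h_0(x_t))^2\Big)^{1/2}.$$
Average over $\theta$ and apply Jensen's inequality. Since $Q_0$ does not depend on $\theta$, the average is at most $1/4+1/4$. ∎

Below we specify $h_0$ through $g_0=f(0)-h_0$.

### A.4 Lower bounds in Theorems 2.3 and 2.4

**Proof of the lower bound in Theorem 2.3.** Fix $\rho\le1$ with $\Delta=g(\rho)>0$, and put $G=\min\{m\Delta,P(\rho)\}$. The function $z\mapsto(z-g(r))^2/z$ is non-decreasing for positive $z\ge g(r)$. The definition of $P$ therefore gives
$$[g(r')-g(r)]^2\le(1+\rho/r)^d\,g(r')/G\qquad(0<r\le r'\le r+\rho).\tag{3}$$

Draw $s$ uniformly from $[-8\rho,8\rho]^d$. Put
$$\bar g(r)=g(\max\{r,\rho\}),\qquad g_0(x)=\bar g(\|x\|-8d\rho).$$
Fix $x$ and write $u=\|x-s\|$. Then $u-16d\rho\le\|x\|-8d\rho\le u$. Apply (3) on at most $16d$ consecutive intervals whose left ends are at least $\rho$. This yields
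$$[\bar g(u)-g_0(x)]^2\le C\bar g(u)/G\le C(g(u)+\Delta)/G.\tag{4}$$

The difference $\bar g(u)-g(u)$ vanishes for $u\ge\rho$. For $u<\rho$, its square is at most $\min\{\Delta^2,(2\rho/u)^d\Delta/G\}$ by (3). Since $\Pr_s((u/\rho)^d\le z)\le z$,
$$\mathbb E_s[\bar g(u)-g(u)]^2\le\int_0^1\min\Big\{\Delta^2,\frac{2^d\Delta}{Gz}\Big\}dz\le\frac{\Delta^2}m+\frac{2^d\Delta\log m}G\le\frac{C\Delta\log m}G.\tag{5}$$

Take $N=\lfloor c_1G/(\Delta\log m)\rfloor\le m$ for a small constant $c_1$. If $N=0$, the first sample already has average gap at least $7\Delta/8\ge cG/\log m$.

Otherwise let $\tau_s$ be the last $t\le N$ at which the accumulated regret is at most $N\Delta/2$, and let $E_s=\{\tau_s=N\}$. By (4) and (5), the second quantity in Lemma A.2 is at most $CN\Delta\log m/G\le1/4$.

On $E_s$, at least half of the $N$ samples are within $\rho$ of $s$. A fixed point has this property with probability at most $1/8$, so Markov's inequality gives the first hypothesis. The lemma yields regret at least $N\Delta/4\ge cG/\log m$. Take the supremum over $\rho$. ∎

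**Proof of Theorem 2.4(2).** Let $J=\lceil\sqrt R\,\rceil$, so that $J^3\le8m$. Split $[1/2,1)$ into equal intervals $I_j=[r_j,r_{j+1})$, for $j=1,\dots,J$. Define $f_j=1-g_j$, where
$$g_j(r)=\begin{cases}0,&r\le m^{-3},\\ (1+r_j)/2,&r\in I_j,\\ (1+\min\{r,1\})/2,&\text{otherwise.}\end{cases}$$
This function jumps by $1/(4J)$ at $r_{j+1}$. Choosing $r$ just below the jump shows that $P(\rho)\le16\cdot3^dJ^2$ for all $\rho\le1$. By Theorem 2.3, $R^*(f_j)=\tilde O(R)$.

Draw $j$ uniformly and, independently, $s$ uniformly from $[-1/m,1/m]^d$. Put $g_0(x)=(1+\min\{\|x\|,1\})/2$. With $u=\|x-s\|$,
$$|g_j(u)-g_0(x)|\le d/m+J^{-1}\mathbf 1\{u\in I_j\}+\mathbf 1\{u\le m^{-3}\}.$$
For fixed $x$, the mean square of this bound is at most $C(m^{-2}+J^{-3})\le CJ^{-3}$.

Take $\tau=N=\lfloor c_1J^3\rfloor$. Let $E$ be the event that one of the first $N$ samples is within $m^{-3}$ of $s$. For a fixed sequence it has probability at most $Nm^{-2}$. For small $c_1$, Lemma A.2 applies and gives regret at least $N/4$. If $N=0$, then $R$ is bounded and the first sample suffices. ∎

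### A.5 Proof of Corollary 2.5

Put $\nu=\min\{\kappa,2\}$. All profiles in the class have resolution $\lceil m^{1/\alpha}\rceil$.

**Upper bound.** By Theorem 2.4(1), it suffices to show that $\bar\Gamma\le Cm^\beta$. Fix $\rho\le1$ with $\Delta=g(\rho)>0$. The radius $r=(\Delta/2)^{1/\alpha}\le\rho$ satisfies $g(r)\le g(r+\rho)/2$. With $k=1$, this gives
$$\bar P(\rho)\le C\rho^d\Delta^{-1-d/\alpha}.\tag{6}$$
If $\Delta>1/8$, the right side is bounded and we are done.

Otherwise put $v=(8\Delta)^{1/\kappa}$ when $\kappa\le2$, and $v=1$ when $\kappa>2$. Then $g(v)\ge2\Delta$, so $v>\rho$. Take $r=\rho$ and $k=\lceil v/\rho\rceil$. The $k$ increments sum to at least $g(r+k\rho)/2$, so their cubes sum to at least $g(r+k\rho)^3/(8k^2)$. Hence
$$\bar P(\rho)\le Ck^2/g(v)\le C\rho^{-2}\Delta^{2/\nu-1}.\tag{7}$$

For $\alpha\le2$, take the geometric mean of (6) and (7) with weights $2/(d+2)$ and $d/(d+2)$. This gives $\bar P(\rho)\le C\Delta^{-1-D}$, and $\min\{m\Delta,\Delta^{-1-D}\}\le m^\beta$. For $\alpha\ge2$, use (7) and $\min\{m\rho^\alpha,\rho^{-2}\}\le m^\beta$.

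**Lower bound.** By Theorem 2.3, it suffices to exhibit one profile with $\Gamma\ge cm^\beta$. For $\alpha\le2$, set
$$\Delta=m^{-1/(2+D)},\qquad \rho^{d+2}=\Delta^{d/\alpha+2/\nu},\qquad g(r)=\tfrac12\max\{\min\{r^\alpha,\Delta\},r^\nu\}\quad(r\le1).$$
Then $\Delta^{1/\alpha}\le\rho\le\Delta^{1/\nu}$, so $g(\rho)=\Delta/2$ and $g(2\rho)\le2\Delta$. We bound the expression defining $P(\rho)$ in two cases.

- If $r\le\Delta^{1/\alpha}$, it is at least $(\rho/r)^d/g(2\rho)\ge\Delta^{-1-D}/2$.
- If $r>\Delta^{1/\alpha}$, the increment vanishes unless $v=\min\{r+\rho,1\}>\Delta^{1/\nu}$. In that case it is at most $[v^\nu-(v-\rho)^\nu]/2\le\rho v^{\nu-1}$. The expression is then at least $v^{2-\nu}/(2\rho^2)\ge\Delta^{-1-D}/2$.

Thus $\Gamma\ge m^\beta/2$. For $\alpha=1$ and $\nu=2$, this profile belongs to $\mathcal L$.

For $\alpha\ge2$, take $g(r)=r^\alpha/2$ on $[0,1]$. With $v=\min\{r+\rho,1\}$, the increment is at most $\alpha\rho v^{\alpha-1}/2$. Hence $P(\rho)\ge c\rho^{-2}$. Choose $\rho=m^{-1/(\alpha+2)}$. ∎

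### A.6 Proof of Theorem 2.7

Put $\lambda=4\log m$. Let $\phi$ be the continuous function that vanishes on $[0,1/2]$, is constant on $[1,\infty)$, and solves
$$\phi'=\min\{\lambda(\phi+1/m),1\}\quad\text{on }[1/2,1].$$
Its slope reaches one by $r=3/4$, so $1/4\le\phi(1)\le1/2$. Also, $\log(\phi+1/m)$ is $\lambda$-Lipschitz. For $\Delta\le1/2$, the profile $f=1-g$ with
$$g(r)=\min\{r,\Delta\}+\phi(r)$$
lies in $\mathcal L$. Write $\phi_t=\phi(\|x_t-s\|)$.

**Lemma A.3.** *Suppose that $F\ge1$, $m\Delta^2\ge1$ and $m\Delta^{d+2}(\lambda^2F)^{d/2}\le(16d)^{-d}/16$. Then for every policy there is an $s$ with*
$$\Pr\Big(\sum_t\phi_t^2\le F\ \text{ and }\ \mathrm{Reg}\le m\Delta/2\Big)\le\tfrac12.$$

*Proof.* Put $\rho=1/(16d\lambda\sqrt F)$ and draw $s$ uniformly from $[-\rho,\rho]^d$. Let $g_0(x)=\Delta+\phi(\|x\|)$. Since $\lambda\|s\|\le1$, with $u=\|x-s\|$ we have
$$|g(u)-g_0(x)|\le\Delta\mathbf 1\{u<\Delta\}+2\lambda d\rho\,(\phi(u)+1/m).$$
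Let $\tau_s$ be the last $t\le m$ with $\sum_{j\le t}\phi_j^2\le F$. The second quantity in Lemma A.2 is at most
$$2m\Delta^2(\Delta/\rho)^d+16\lambda^2d^2\rho^2(F+1)\le\tfrac18+\tfrac18.$$
The stated event requires half the samples to be within $\Delta$ of $s$. For a fixed sequence, this has probability at most $2(\Delta/\rho)^d\le1/8$. Apply Lemma A.2. ∎

**Frugal policies.** On the event defining frugality, a dyadic decomposition of the gaps gives
$$\sum_t\phi_t^2\le\sum_tg(\|x_t-s\|)^2\le\gamma\,\mathrm{Reg}+Cb\gamma^{-p}\qquad(0<\gamma\le1).$$
Take $\gamma=(m\Delta)^{-1/(p+1)}$. Then $\mathrm{Reg}\le m\Delta/2$ implies $\sum_t\phi_t^2\le F:=Cb(m\Delta)^{p/(p+1)}$. Choose
$$\Delta=c\,(b\lambda^2)^{-1/2}\,m^{-(1+q)/(d+2+q)}.$$
For small $c$ and large $m$, the hypotheses of Lemma A.3 hold; the condition $m\Delta^2\ge1$ uses $q<d$. Thus, for some $s$, $\mathrm{Reg}>m\Delta/2$ with probability at least $0.4$. This proves item 1.

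**Plausible policies.** For $u\in\mathcal S$, put $Z_j(u)=f(\|x_j-u\|)-f(\|x_j-s\|)$. Then
$$\Lambda_t(u)-\Lambda_t(s)=\sum_{j<t}\big(\xi_jZ_j(u)-Z_j(u)^2/2\big).$$
The process $\exp(\frac12\sum\xi_jZ_j-\frac18\sum Z_j^2)$ is a non-negative martingale. Apply its maximal inequality on a $1/m$-net of $\mathcal S$. Moving off the net changes $\sum\xi_jZ_j$ by at most $m^{-1}\sum|\xi_j|$, which is at most $20$ with probability at least $0.95$. It changes $\sum Z_j^2$ by at most $2$. Hence, with probability at least $0.9$,
$$\Lambda_t(u)-\Lambda_t(s)\le-\tfrac14\sum_{j<t}Z_j(u)^2+C\log m\qquad\text{for all }u,t.$$
Together with plausibility, this gives $\sum_{j<t}Z_j(x_t)^2\le4b+C\log m$ for all $t$, with probability at least $0.8$.

Partition $\mathcal S$ into at most $C$ cells of diameter at most $1/2$. Let $x_t$ be the last sample in a cell. An earlier sample $x_j$ in that cell has $g(\|x_j-x_t\|)\le\Delta$, so $Z_j(x_t)\ge\phi_j$ whenever $\phi_j>0$. Summing over the cells gives $\sum_j\phi_j^2\le F:=C(b+\log m)$.

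Apply Lemma A.3 with $\Delta=c(\lambda^2F)^{-1/2}m^{-1/(d+2)}$. For some $s$, $\mathrm{Reg}>m\Delta/2$ with probability at least $0.3$. This proves item 2. ∎

**The examples after Definition 2.6.** Let the profile lie in $\mathcal L$, and let $m$ be large.

*Index policies.* Suppose $x_t$ maximizes an index $U_t$ on $\mathcal S$. Suppose also that, with probability at least $0.9$, for all $t$ we have $U_t(s)\ge h(s)$ and
$$U_t(x)\le h(x)+C\operatorname{diam}Q+\sqrt{b/N_t(Q)}$$
for all $x$ and all dyadic cubes $Q\ni x$ of side at least $1/m$. Here $b\ge1$, and $N_t(Q)$ counts the earlier samples in $Q$. For $\gamma\ge m^{-1/2}$, cover $\mathcal S$ by $O(\gamma^{-d})$ such cubes with $C\operatorname{diam}Q\le\gamma/2$. Each receives at most $1+4b/\gamma^2$ samples of gap at least $\gamma$. For smaller $\gamma$, the frugality bound is trivial. The policy is therefore $(d,Cb)$-frugal. We make no claim that the particular bonus used in [1] satisfies these conditions.

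*Likelihood policies.* Sampling a maximum likelihood source is $0$-plausible. Sampling any source in the confidence set $\{\Lambda_t\ge\max\Lambda_t-b\}$ is $b$-plausible.

*Thompson sampling.* While $\sum_{j<t}|\xi_j|\le20m$, the function $\Lambda_t$ is $21m$-Lipschitz. Hence $\int_{\mathcal S}e^{\Lambda_t}\ge cm^{-d}e^{\Lambda_t(s)}$. Under a uniform prior, a posterior draw then violates plausibility with probability at most $Cm^de^{-b}$. A union bound over $t$ shows that Thompson sampling is $C\log m$-plausible.

## References

[1] P. Narayanamurthy and U. Mitra, "Uncertainty-based non-parametric active peak detection," arXiv:2205.02376.

[2] J. Chen and U. Mitra, "Unimodality-constrained matrix factorization for non-parametric source localization," arXiv:1711.07457.

[3] S. Choudhary, N. Kumar, S. Narayanan, and U. Mitra, "Active target localization using low-rank matrix completion and unimodal regression," arXiv:1601.07254.

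[4] R. Combes and A. Proutiere, "Unimodal bandits: Regret lower bounds and optimal algorithms," arXiv:1405.5096.

[5] R. Combes and A. Proutiere, "Unimodal bandits without smoothness," arXiv:1406.7447.

[6] P. Auer, R. Ortner, and C. Szepesvári, "Improved rates for the stochastic continuum-armed bandit problem," *COLT*, 2007.

[7] R. Kleinberg, A. Slivkins, and E. Upfal, "Multi-armed bandits in metric spaces," *STOC*, 2008.

[8] S. Bubeck, R. Munos, G. Stoltz, and C. Szepesvári, "X-armed bandits," *J. Mach. Learn. Res.*, 2011.

[9] N. Rajaraman, Y. Han, J. Jiao, and K. Ramchandran, "Statistical complexity and optimal algorithms for nonlinear ridge bandits," *Ann. Statist.*, 2024.

[10] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, 1997.

[11] D. Russo and B. Van Roy, "Learning to optimize via information-directed sampling," *Oper. Res.*, 2018.

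[12] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487.

[13] T. Lattimore and C. Szepesvári, "The end of optimism? An asymptotic analysis of finite-armed linear bandits," *AISTATS*, 2017.

[14] R. M. Karp and R. Kleinberg, "Noisy binary search and its applications," *SODA*, 2007.
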